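# Total Least Squares Phase Retrieval Beyond First Order

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine the reconstruction errors of total least squares (TLS) and least squares (LS) phase retrieval when Gaussian sensing vectors and their measurements both contain Gaussian noise. Gupta and Dokmanić computed these errors to first order in the noise, for real signals of fixed dimension. We treat the global minimizers at any noise level, for real and complex signals, with dimension-free remainders and linearly many measurements. The direction of the signal is recovered at the rate $\sqrt{N/M}$ with an explicit constant, while its norm is biased. We show that this bias determines when the first-order formula is accurate. Closed forms reveal two effects that are invisible at first order: TLS can outperform LS by an unbounded factor, and at high noise LS estimates the direction better than maximum likelihood TLS.

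**Index Terms**—Phase retrieval, total least squares, sensing vector error, errors-in-variables, non-asymptotic analysis.

## I. Introduction

Phase retrieval asks for a signal $x^\#\in\mathbb F^N$, where $\mathbb F=\mathbb R$ or $\mathbb C$, given the intensities of its inner products with sensing vectors $\tilde a_m$. When these vectors come from an imperfect calibration, the available data are
$$y_m=|\tilde a_m^*x^\#|^2+\sigma\zeta_m,\qquad a_m=\tilde a_m+s\xi_m,\qquad m=1,\dots,M,\tag{1}$$
where $\zeta_m,\xi_m$ are noise and $\sigma,s\ge0$. Gupta and Dokmanić [1] proposed to correct both kinds of error by minimizing
$$L_M(x)=\frac1M\sum_{m=1}^M\min_{e\in\mathbb F^N}\left\{\frac{\|e\|^2}{\beta}+\frac{\big(y_m-|(a_m+e)^*x|^2\big)^2}{\alpha}\right\}.\tag{TLS-PR}$$
Here $\alpha,\beta\ge0$ and $\alpha+\beta=1$, and $\beta/\alpha$ is their weight ratio $\lambda_y/\lambda_a$. A zero denominator forces its numerator to vanish. Thus $\beta=0$ gives LS.

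Their main error result [1, Props. 3 and 4] gives the linear term of the solution's Taylor expansion in the noise, and its mean square. It assumes real data and does not control how the remainder depends on $M$ and $N$. It therefore does not give the error at any fixed noise level. We obtain that error for the Gaussian measurement model.

### A. Related work

With exactly known sensing vectors, noisy phase retrieval is well studied. Lecué and Mendelson [2] and Huang and Xu [3] bound the LS error, and Huang, Li and Needell [4] obtain minimax rates for Poisson and heavy-tailed noise. Balan [5] studies the small-noise bias of LS. These works do not treat (TLS-PR), for which [1] is the most precise analysis we know.

For errors-in-variables models, linear TLS is consistent [6]. Fazekas, Kukush and Zwanzig [7] show that nonlinear orthogonal regression is inconsistent, and expand its bias for small noise in fixed dimension. Carroll and Li [8] show that certain regression methods still recover a direction from noisy predictors. The qualitative picture below is thus anticipated by [7], [8]. Our contribution is an error formula that holds uniformly in the dimension and the noise.

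General theories of nonconvex empirical risks also exist. Mei, Bai and Montanari [9] assume smooth losses and $M\gtrsim N\log N$. Vilucchio et al. [10] obtain exact limits at fixed $M/N$ for real, weakly convex losses under a stability condition. The TLS loss is neither smooth nor weakly convex, because for large $y_m$ it has a concave kink at $a_m^*x=0$. Zekhnini, Escande and Iutzeler [11] allow nonsmooth losses, but give upper bounds rather than exact constants.

Our proofs use Price's Gaussian identity [12], the small-ball method [13], and comparison with a quadratic objective in the manner of Pollard [14].

### B. Contributions and paper organization

Section II sets up the model. Section III contains the results:

- Proposition 1 gives the error of the global minimizers at any noise level.
- Proposition 2 extends the first-order formula of [1] to complex signals, adds the missing bias, and bounds the remainder independently of the dimension.
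- Proposition 3 compares TLS and LS in closed form.

Section IV states the limitations. The proofs are in the appendices.

## II. TLS for Gaussian phase retrieval

### A. Measurement model

Let $d=1$ for $\mathbb R$ and $d=2$ for $\mathbb C$. A standard Gaussian in $\mathbb F$ has $d$ independent real coordinates of variance $1/d$. In (1), the entries of $\tilde a_m,\xi_m$ are standard Gaussians in $\mathbb F$, the $\zeta_m$ are $\mathcal N(0,1)$, and all are independent.

We take $N\ge2$ and $\|x^\#\|=1$. For other norms, replace $\sigma$ by $\sigma/\|x^\#\|^2$ and $\beta/\alpha$ by $\|x^\#\|^4\beta/\alpha$. Put
$$\epsilon=s+\sigma,\qquad \tau=\sqrt{N/M}.$$
We fix an arbitrary $K\ge1$ and assume throughout that
$$0<\epsilon\le K,\qquad \sigma\le K\epsilon\sqrt\alpha.\tag{2}$$
The second condition holds for LS, for all weights $\beta/\alpha\le K^2-1$, and for the maximum likelihood (ML) weight $\beta/\alpha=s^2/(d\sigma^2)$ of [1, Prop. 2]. When $\sigma=0$, the ML weight is $\alpha=0$.

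Positive constants $c,C$ depend only on $K$. We write $X=O_P(Y)$ if, for every $\delta>0$, there is $C_\delta=C(K,\delta)$ such that
$$\mathbb P(\|X\|\le C_\delta Y)\ge1-\delta\quad\text{whenever } M\ge C_\delta N.$$
Such statements are non-asymptotic and uniform in $N,M,s,\sigma,\alpha$. An event holds *w.h.p.* if its probability tends to one, uniformly, as $\tau\to0$.

For a generic sample we drop the index $m$ and set
$$w=\tilde a^*x^\#,\qquad z=a^*x^\#,\qquad g=a-x^\#x^{\#*}a.$$
The vector $g$ is independent of $(w,z,y)$. We write $\mathbb E_M$ for the sample average and $\operatorname{sgn}z=z/|z|$.

### B. Optimization geometry

Write $x=ru$ with $r=\|x\|>0$. As observed in [1], the best correction $e$ is parallel to $x$. Hence $L_M(x)=\mathbb E_M\,\ell(a^*u,y,r)$, where
$$\ell(z,y,r)=\min_{p\ge0}\left\{\frac{(p-r|z|)^2}{\beta r^2}+\frac{(y-p^2)^2}{\alpha}\right\}.\tag{3}$$

Let $t=r|z|>0$. The minimizer is the unique positive zero of the increasing function $\alpha(1-t/p)+2\beta r^2(p^2-y)$. It lies between $t$ and $\sqrt{y_+}$. Define $\mu$, $n$ and $\Delta$ by
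$$p^2-y=\alpha\mu,\qquad t-p=2\beta r^2p\mu,\tag{4}$$
$$n=\sqrt{\alpha+4\beta r^2p^2},\qquad \Delta=\alpha t/p+4\beta r^2p^2.\tag{5}$$
Then $\ell=\mu^2n^2$, and the envelope theorem gives
$$\psi:=\nabla_z\ell=4rp\mu\operatorname{sgn}z,\qquad \chi:=\partial_r\ell=4p^2\mu/r,\qquad \partial_y\ell=-2\mu.\tag{6}$$
Gradients are taken in $\mathbb F=\mathbb R^d$. These formulas also hold for $\beta=0$, where $p=t$, and for $\alpha=0$, where $\sigma=0$ and $p=\sqrt y$.

## III. TLS and LS reconstruction errors

We denote by $\hat x=\hat r\hat u$, with $\hat r=\|\hat x\|$, any global minimizer of (TLS-PR). Its phase is chosen so that $x^{\#*}\hat x\ge0$. Then $\|\hat x-x^\#\|$ is the usual distance modulo a global phase. Minimizers exist w.h.p., and our bounds hold for all of them simultaneously.

### A. Error analysis at any noise level

The error is described by three functions of $r$, none of which depends on $N$ or $M$:
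$$R(r)=\mathbb E\,\ell(z,y,r),\quad H(r)=\frac{8r}{d}\,\mathbb E\Big[\frac p\Delta\operatorname{Re}(\bar w\operatorname{sgn}z)\Big],\quad V(r)=\frac{(1+s^2)\,\mathbb E|\psi|^2}{H(r)^2}.\tag{7}$$
We also use the random vectors
$$G(r)=\mathbb E_M[\psi g],\qquad b(r)=-G(r)/H(r).\tag{8}$$

**Proposition 1.** *(a) Under (2),*
$$\hat u=x^\#+b(\hat r)+O_P(\epsilon\tau^{9/8}),\tag{9}$$
$$\|\hat u-x^\#\|^2=V(\hat r)\frac NM\Big(1+O_P(\tau^{1/8}+N^{-1/2})\Big),\tag{10}$$
$$R(\hat r)-\min R=O_P\big(\epsilon^2(M^{-1/2}+\tau^2)\big).\tag{11}$$
*Moreover, $c\epsilon^2\le V(\hat r)\le C\epsilon^2$ w.h.p.*

*(b) Suppose in addition that, for some $r_\star,\kappa>0$,*
$$R(r)-R(r_\star)\ge\kappa\min\{(r-r_\star)^2,1\}\quad\text{for all }r>0.\tag{QG}$$
*Then, with constants that also depend on $\kappa$,*
$$\hat x=\Big(r_\star-\frac{\mathbb E_M\chi(r_\star)}{R''(r_\star)}\Big)x^\#+r_\star b(r_\star)+O_P(\epsilon\tau^{9/8}),\tag{12}$$
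$$\|\hat x-x^\#\|^2=\Big[(r_\star-1)^2+r_\star V(r_\star)\frac NM\Big]\Big(1+O_P(\tau^{1/8}+N^{-1/2})\Big).\tag{13}$$

*Proof:* See Appendix C. ∎

Condition (QG) concerns one function of one variable. Propositions 2 and 3 verify it, with $\kappa=c$, in three cases: all weights satisfying (2) when the noise is below a constant, LS at any noise level, and ML-weighted TLS at any $s$ when $\sigma=0$.

Part (a) needs no such condition. It also shows how to remove the bias without knowing $s$ or $\sigma$. Since $\mathbb E_My=1+O_P(M^{-1/2})$, the rescaled estimator $(\mathbb E_My)_+^{1/2}\hat u$ has error $O_P(\epsilon\tau+M^{-1/2})$.

### B. Accuracy of the first-order error

Let $\mathcal T=\{h:x^{\#*}h\in\mathbb R\}$, with the real inner product $h\cdot h'=\operatorname{Re}h^*h'$. With $n_0=\sqrt{\alpha+4\beta|w|^2}$, define
$$J=\frac{2w\tilde a}{n_0}\in\mathcal T,\qquad \nu=\frac{2s\operatorname{Re}(\bar w\,\xi^*x^\#)-\sigma\zeta}{n_0},\tag{14}$$
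$$b_1=\arg\min_{h\in\mathcal T}\ \mathbb E_M(J\cdot h+\nu)^2.\tag{15}$$
For real signals, the normal equations of (15) give
$$b_1=(\tilde{\mathbf A}^T\tilde{\mathbf Y}\mathbf D\tilde{\mathbf A})^{-1}\tilde{\mathbf A}^T\tilde{\mathbf Y}\mathbf D\mathbf w$$
in the notation of [1]. So $\|b_1\|$ is exactly the quantity $e_{\rm TLS}$ of [1, Prop. 3], or $e_{\rm LS}$ when $\beta=0$.

**Proposition 2.** *There are an absolute constant $\gamma>0$ and $\epsilon_0=\epsilon_0(K)>0$ such that the following holds for $\epsilon\le\epsilon_0$. Condition (QG) is satisfied with $\kappa=c$ and $|r_\star-1|\le C\epsilon^{1+\gamma}$. Furthermore, $b_1=O_P(\epsilon\tau)$ and*
$$\hat x=r_\star x^\#+b_1+O_P(\epsilon^{1+\gamma}\tau).\tag{16}$$

*Proof:* See Appendix D. ∎

The remainder in (16) is small relative to $\epsilon\tau$ even when $M/N$ is a constant. Moreover,
$$\|\hat x-x^\#-b_1\|=|r_\star-1|+O_P(\epsilon^{1+\gamma}\tau).$$
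For small noise, the first-order expansion is therefore accurate on its own scale $\epsilon\tau$ if and only if $|r_\star-1|\ll\epsilon\tau$.

### C. Comparison of TLS and LS

Put $v_s=1+s^2$, $k_1=\mathbb E|z||w|$ and $k_0=\mathbb E\operatorname{Re}\operatorname{sgn}(\bar wz)$. These are classical Gaussian integrals:
$$\mathbb R:\quad k_0=\tfrac2\pi\operatorname{arccot}s,\qquad k_1=k_0+\tfrac2\pi s,$$
$$\mathbb C:\quad k_0=\tfrac{\pi}{4\sqrt{v_s}}\,{}_2F_1\big(\tfrac12,\tfrac12;2;v_s^{-1}\big),\qquad k_1=\tfrac{\pi\sqrt{v_s}}4\,{}_2F_1\big(-\tfrac12,-\tfrac12;1;v_s^{-1}\big).$$

**Proposition 3.** *Condition (QG) holds with $\kappa=c$ for LS, and for TLS with $\sigma=\alpha=0$. The values of $r_\star$ and $V(r_\star)$ are*
$$r_{\rm LS}^2=\frac{dv_s+2}{(d+2)v_s^2},\qquad V_{\rm LS}=(d+2)s^2+\frac{d(d+1)}{d+2}s^4+\frac{d^2v_s^2\sigma^2}4,\tag{17}$$
$$r_{\rm TLS}=\frac1{k_1},\qquad V_{\rm TLS}=\frac{d^2v_s(v_s-k_1^2)}{k_0^2k_1^2}.\tag{18}$$
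*Let $\sigma=0$. Then $r_{\rm LS}<r_{\rm TLS}<1$ for every $s>0$, and:*

| | real | complex |
|---|---|---|
| $1-r_{\rm LS}$ as $s\to0$ | $\sim 5s^2/6$ | $\sim 3s^2/4$ |
| $1-r_{\rm TLS}$ as $s\to0$ | $\sim 2s^3/(3\pi)$ | $\sim s^2/4$ |
| $\lim_{s\to0}V_{\rm TLS}/V_{\rm LS}$ | $1/3$ | $1/2$ |
| $\lim_{s\to\infty}V_{\rm TLS}/V_{\rm LS}$ | $3\pi^2(\pi^2-4)/32\approx5.4$ | $128(16-\pi^2)/(3\pi^4)\approx2.7$ |

*Proof:* See Appendix E. ∎

For $\sigma=0$ this has three consequences.

1. For small $s$, the first-order expansion is accurate precisely when $M/N\ll s^{-2}$ for LS and complex TLS, and when $M/N\ll s^{-4}$ for real TLS.
2. As $M/N\to\infty$, TLS has the smaller error for every $s>0$. For real signals and small $s$, its limiting error is smaller by a factor asymptotic to $5\pi/(4s)$.
3. For large fixed $s$ and sufficiently large $N$ and $M/N$, LS estimates the direction better than ML-weighted TLS. First-order analysis predicts the opposite for all $s$, since by the Gauss–Markov theorem the ML weight minimizes the conditional covariance of (15).

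## IV. Conclusion

We have expressed the TLS and LS errors as a bias in the norm plus an explicit fluctuation in the direction. The results hold for real and complex signals, uniformly in the dimension.

The analysis relies on Gaussian sensing vectors, whereas the derivative formula of [1] allows a fixed design. It concerns global minimizers and does not prove convergence of an algorithm. The expansions become exact when either $N/M$ or $\epsilon$ is small, and we have not optimized the remainder exponents. Whether (QG) holds for all intermediate weights at high noise remains open.

## Appendix A: Properties of the loss

We write $\|f\|_q$ and $\|f\|_{q,M}$ for the $L^q$ norms under $\mathbb E$ and $\mathbb E_M$. Constants may depend on a fixed order $q$. Put
$$B=1+|w|+|\xi^*x^\#|+|\zeta|,\qquad I=[r_0,r_1]\cap[1-C_1\epsilon,1+C_1\epsilon].$$
For now $0<r_0<1<r_1$ and $C_1\ge1$ are arbitrary, and constants may depend on them. Lemma 4 fixes them in terms of $K$.

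Let $D=\mu n$, so that $\ell=D^2$. From (4) and (6),
$$Dn=t^2-y-(t-p)^2,\qquad \nabla_zD=\frac{2rp}n\operatorname{sgn}z,\qquad \partial_yD=-\frac1n.\tag{A1}$$
Differentiating (4) at fixed $y$ gives
$$\partial_{|z|}(p,\mu)=\frac r\Delta(\alpha,2p),\qquad \partial_r(p,\mu)=\frac{2p/r-|z|}{\Delta}(\alpha,2p).\tag{A2}$$
We suppress the arguments $y,r$ when they are fixed.

**Lemma 1.** *For $r\in[r_0,r_1]$ and $v\in\mathbb F$,*
$$|D(z)|\le CB^2(\epsilon+|r-1|),\qquad |D(z+v)-D(z)|\le C(B+|v|)|v|.\tag{A3}$$
*For $r\in I$, the remainder $Q(v)=\ell(z+v)-\ell(z)-\operatorname{Re}(\bar\psi v)$ satisfies*
$$Q(v)\ge-C\epsilon B^4|v|,\qquad |Q(v)|\le C(B+|v|)^3\big(|v|^2+\epsilon|v|\min\{1,|v|/|z|\}\big),\tag{A4}$$
*and*
$$|\psi|+|\chi|\le C\epsilon B^4,\qquad |\partial_r\psi|+|\partial_r\chi|\le CB^{C}|z|^{-1/3}.\tag{A5}$$

*Proof:* Since $\alpha+\beta=1$, we have $n\ge c\min\{1,p\}$. Hence $|\nabla_zD|\le C(1+p)$, where $p\le\max\{t,\sqrt{y_+}\}$. So $D$ extends continuously to $z=0$, and the second bound in (A3) follows. For the first, $D$ vanishes at $(w/r,|w|^2)$. Move from there to $(z,|w|^2)$ and then to $(z,y)$, using $\sigma/n\le K\epsilon$.

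The first bound in (A5) follows from $\psi=2D\nabla_zD$ and $|\chi|=p|\psi|/r^2$.

By (A2), $0\le\partial_{|z|}p\le p/|z|$. Also $0\le\partial\log(p/n)/\partial\log p\le1$. Thus $\|\nabla_z^2D\|\le|\nabla_zD|/|z|$. The first-order Taylor remainder $T$ of $D$ therefore satisfies
$$|T|\le C(B+|v|)|v|\min\{1,|v|/|z|\}.$$
Now $Q=(D(z+v)-D(z))^2+2D(z)T$. This gives the upper bound in (A4), and the lower bound when $|v|\le1$. When $|v|>1$, use $\ell(z+v)\ge0$.

Finally put $A=3p^2-y$, so that $\Delta=\alpha+2\beta r^2A$. By (A2),
$$\partial_r(p\mu)=\frac{A(2p/r-|z|)}\Delta,\qquad \partial_r(p^2\mu)=\frac{2p(A-p^2)(2p/r-|z|)}\Delta.$$
It suffices to bound $X=(|A|+p^2)(p+|z|)/\Delta$.

If $\Delta\ge\alpha/2$, then $\beta(|A|+p^2)\le C\Delta$ and $\alpha(|A|+p^2)\le CB^2\Delta$. Adding gives $X\le CB^3$.

If $\Delta<\alpha/2$, then $t\le p/2$ and $\alpha/2\le2\beta r^2|A|\le\alpha$. It follows that $\beta\ge c/B^2$ and $|A|+p^2\le C\alpha/\beta$. The arithmetic–geometric mean inequality gives
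$$\Delta/p\ge c(\alpha\beta^2|z|)^{1/3}.\tag{A6}$$
Hence $X\le C\beta^{-5/3}|z|^{-1/3}\le CB^4|z|^{-1/3}$. ∎

We parametrize directions by
$$u(h)=\sqrt{1-\theta^2}\,x^\#+h,\qquad x^{\#*}h=0,\qquad \theta=\|h\|\le1.$$
Put $z_u=a^*u(h)$. The mean $L(\theta,r)=\mathbb E\,\ell(z_u,y,r)$ depends on $h$ only through $\theta$. We extend it evenly in $\theta$.

**Lemma 2.** *For $r\in I$, we have $L(\theta,r)-R(r)\ge c\theta^2$. For $|\theta|\le\min\{1/2,C_1\epsilon\}$, the partial derivatives of $L$ of order $j\le3$ are bounded by $C\epsilon^{2-j}$. Moreover, $\partial_\theta^2L(0,r)=H(r)$. In particular, $c\le H\le C$ and $|H'|\le C/\epsilon$.*

*Proof: Growth.* Let $\rho=\sqrt{1-\theta^2}=\mathbb E z_u\bar w$. For $\rho<1$, the joint density $f$ of $(z_u,w)$ satisfies Price's identity $\partial_\rho f=d^{-1}\nabla_z\cdot\nabla_wf$. By (6) and (A2), $\partial_y\partial_{|z|}\ell=-4rp/\Delta$. Integrating by parts in $z$ and then in $w$ gives
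$$-\partial_\rho L=\frac{8r}d\,\mathbb E\Big[\frac{p|w|}\Delta\cos\phi\Big],\tag{A7}$$
where $\phi$ is the angle between $z_u$ and $w$, and $p,\Delta$ are evaluated at $z_u$.

These steps are justified because $\ell$ is locally Lipschitz in $z$, and $\nabla_z\ell$ is locally Lipschitz in $w$ for $z\ne0$. For fixed parameters, the integrand is at most a polynomial in the moduli times $|z_u|^{-1/3}$. This follows from (A6), or directly if $\alpha\beta=0$. The same bound gives uniform integrability, so (A7) tends to $H(r)$ as $\rho\to1$.

Given $|z_u|,|w|,\zeta$, the relative phase has density proportional to $e^{\omega\cos\phi}$ on the unit scalars of $\mathbb F$, where
$$\omega=\frac{d\rho|z_u||w|}{1+s^2-\rho^2}.$$
The conditional mean of $\cos\phi$ is thus at least $c\min\{\omega,1\}$. The event $\{1\le|z_u|,|w|\le2,\ 0\le\zeta\le1\}$ has probability at least $c$, and on it $p/\Delta\ge c$. Hence $-\partial_\rho L\ge c\rho$. Integration proves the growth bound.

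*Smoothness.* Rescaling (3) gives $\ell(z,y,r)=r^{-4}\ell(r^2z,r^2y,1)$. So $r^4L=\mathbb E\,\ell(Z,Y,1)$ with $(Z,Y)=(r^2z_u,r^2y)$. We move all derivatives onto a density, in one of two ways.

If $s\ge\epsilon/2$, use the density of $(W,\Xi,Z)$, where $W=rw$ and $\Xi=r^2\zeta$. Then $Y=|W|^2+\sigma\Xi$. Conditionally on $(W,\Xi)$, the variable $Z$ is Gaussian with mean $r\rho W$ and variance $r^4(s^2+\theta^2)$.

If $\sigma\ge\epsilon/2$, represent
$$w=\frac{\rho z_u}{1+s^2}+\frac{sg_1+\theta g_2}{\sqrt{1+s^2}},$$
with standard Gaussians $g_1,g_2$ independent of each other and of $z_u$. Use the density of $(Z,g_1,g_2,Y)$. Conditionally on the first three variables, $Y$ is Gaussian with mean $r^2|w|^2$ and variance $r^4\sigma^2$.

In both cases the density $f$ is a product of conditional Gaussian densities with standard deviations at least $c\epsilon$. The $j$th derivatives in $(\theta,r)$ of the log standard deviations are $O(\epsilon^{-j})$. Those of the means are bounded by polynomials in the underlying Gaussians. Thus $\|\partial^jf/f\|_2\le C\epsilon^{-j}$.

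By (A3), $\|\ell\|_2\le C\epsilon^2$. Cauchy–Schwarz now gives the derivative bounds. The formula for $H$ follows from (A7) and $1-\rho\sim\theta^2/2$. ∎

## Appendix B: Uniform bounds

Let $\mathbb P_M$ denote the empirical measure. We use three standard results.

- A class of sets with $k$ real parameters, defined by a fixed Boolean formula in $j$ polynomial inequalities of degree at most $q$, has VC dimension at most $2k\log_2(8eqj)$ [15].
- For a class of VC dimension $O(N)$, the relative deviation inequalities [16, Thm. 5.1] imply that w.h.p., for all sets $S$ in the class,
$$|\mathbb P_MS-\mathbb PS|\le\bar\tau\sqrt{\mathbb PS}+\bar\tau^2,\qquad \bar\tau:=C\tau\sqrt{\log(1/\tau)}.\tag{B1}$$
- A standard Gaussian $k\times N$ matrix has norm at most $C(\sqrt k+\sqrt N+t)$ with probability at least $1-2e^{-t^2}$ [17, Thm. 4.4.5].

The functions $\ell$ and $\psi$ are semialgebraic of bounded complexity, uniformly in $\alpha$. Every set to which we apply (B1) is a semialgebraic condition of bounded complexity on a bounded number of scalars and inner products, with $O(N)$ parameters. Quantifier elimination and the first result show that these sets form a class of VC dimension $O(N)$.

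The third result and a union bound over subsets show that w.h.p., for all $h$ and all index sets $S$ with $|S|\le3\bar\tau^2M$,
$$\|\tilde a^*h\|_{2,M}+\|\xi^*h\|_{2,M}\le C\|h\|,\qquad \|g^*h\,1_S\|_{2,M}\le C\tau\log(1/\tau)\|h\|.\tag{B2}$$
By Chebyshev's inequality, w.h.p. $L_M(x^\#)\le C\epsilon^2$ and $\|B\|_{q,M}\le C$ for each fixed $q$. We work on these events and take $\tau$ small.

**Lemma 3.** *Let $f$ have its level sets in the class above. There is an index set $S$ with $|S|\le3\bar\tau^2M$ such that*
$$-\mathbb E_M[f_-1_S]-9\bar\tau\|f\|_3\le\mathbb E_Mf-\mathbb Ef\le\mathbb E_M[f_+1_S]+9\bar\tau\|f\|_3.$$

*Proof:* Clip $f$ at $\pm T$, where $T=\bar\tau^{-2/3}\|f\|_3$, and let $S=\{|f|>T\}$. Then $\mathbb PS\le\bar\tau^2$, so $\mathbb P_MS\le3\bar\tau^2$. Clipping changes $\mathbb Ef$ by at most $\bar\tau^{4/3}\|f\|_3$. For the clipped function, integrate (B1) over the levels and use $\int_0^\infty\mathbb P(|f|>t)^{1/2}\,\mathrm dt\le3\|f\|_3$. ∎

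**Lemma 4.** *One can choose $r_0,r_1,C_1$, depending only on $K$, so that:*

1. *$R(r)-\min R\ge c\min\{(r-1)^2,1\}$ for $r\notin I$.*
2. *The minimizers of $R$ lie in $I$, at distance at least $c\epsilon$ from its ends.*
3. *W.h.p., minimizers of $L_M$ exist, and each has the form $\hat r\,u(\hat h)$ with $\hat r\in I$ and $\|\hat h\|\le C_1\epsilon$.*

*Proof:* By (A3), $R_*:=\inf R\le R(1)\le C\epsilon^2\le C_0$. In (3), try $p=r|z|$ or $p=\sqrt{y_+}$, and optimize the expectation over $r$. Since $\mathbb Ey|z|^2\ge c$ and $\mathbb E|z|\sqrt{y_+}\ge c$, we get
$$R_*+c\le\min\Big\{C_0+1,\ \frac{\mathbb Ey^2}\alpha,\ \frac{\mathbb E|z|^2}\beta+\frac{\mathbb Ey_-^2}\alpha\Big\},\tag{B3}$$
with $0/0=0$. Splitting (3) into the cases $p\le\sqrt r$ and $p>\sqrt r$ gives
$$\ell(z_u,y,r)\ge\min\Big\{\frac{(|y|-r)_+^2}\alpha,\ (r^{-1/2}-|z_u|)_+^2\Big\},$$
$$\ell(z_u,y,r)\ge\min\Big\{\frac{(|z_u|-r^{-1/2})_+^2}\beta+\frac{y_-^2}\alpha,\ (r-y)_+^2\Big\}.$$

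Cap $1/\alpha$ in the first bound, and $1/\beta$ in the second, at $C_0+1$. Recall that $y_-^2/\alpha\le C\zeta^2$ and $\mathbb Ey^2,\mathbb E|z|^2\ge1$. Let $r\to0$ in the first bound and $r\to\infty$ in the second. The first entries of the minima have uniformly bounded moments, and by (B3) their means approach values at least $R_*+c$. The second entries tend to infinity in probability. Both limits are uniform in $u$ and the model parameters.

Hence there are constants $T,r_0,r_1$ such that $\mathbb E\min\{\ell,T\}\ge R_*+c/2$ for all $u$ and all $r\notin[r_0,r_1]$. By (B1), $L_M\ge R_*+c/3$ there, and likewise at $x=0$. For a minimizer $r_\star$ of $R$, Chebyshev's inequality gives $L_M(r_\star x^\#)\le R_*+c/4$ w.h.p. So minimizers of $L_M$ exist and have norm in $[r_0,r_1]$.

Now let $x=ru(h)$ with $r\in[r_0,r_1]$, and put $F=|a^*x|^2-y$. Conditioning on $\tilde a$ gives
$$\|F\|_2^2\ge c\|xx^*-x^\#x^{\#*}\|_F^2\ge c\big((r-1)^2+\theta^2\big).$$
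As $F$ is a quadratic polynomial in Gaussians, the Paley–Zygmund inequality gives $\mathbb P(|F|\ge\|F\|_2/2)\ge c$. On $\{B+|a^*x|\le C\}$ we have $|F|\le C\sqrt\ell$. Therefore $\ell\ge c((r-1)^2+\theta^2)$ with probability at least $c$.

By (B1), both $L$ and $L_M$ are at least $c((r-1)^2+\theta^2)$. Both are at most $C\epsilon^2$ at $x^\#$. This proves claims 1 and 3 for large $C_1$. Enlarging $I$ gives claim 2. ∎

**Lemma 5.** *On $I$ we have $c\epsilon^2\le V\le C\epsilon^2$. For each fixed $q\ge2$,*
$$\sup_I\big(\|G\|+\|g^*G\|_{q,M}\big)=O_P(\epsilon\tau),\qquad \int_I\|G'\|^2\,\mathrm dr=O_P(\epsilon\tau^2),$$
$$\sup_I\big|\|b\|^2-V\tau^2\big|=O_P(\epsilon^2\tau^2N^{-1/2}).$$

*Proof:* The upper bound on $V$ follows from (A5). For the lower bound, (4) gives
$$F:=t^2-y=\mu\big(\alpha+2\beta r^2p(p+t)\big),$$
so $|\mu|\ge c|F|/B^2$. If $p\ge t/2$, then $|\psi|\ge c|z||\mu|$. Otherwise (4) gives $|\psi|\ge|z|$. The conditional variance of $F$ given $w$ shows that $\|F\|_2\ge c\epsilon$. By Paley–Zygmund, with probability at least $c$ we have $|F|\ge c\epsilon$, $|z|\ge c$ and $B\le C$. Thus $\|\psi\|_2\ge c\epsilon$.

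For the other claims we use $|I|\le C\epsilon$ and
$$\sup_I|X|\le|X(1)|+\int_I|X'|\,\mathrm dr.\tag{B4}$$
Given the scalars $(w_m,z_m,y_m)_{m\le M}$, the pair $(G,G')$ is centered Gaussian with independent, identically distributed coordinates. By (A5), $\mathbb E\|G\|^2\le C\epsilon^2\tau^2$ and $\mathbb E\|G'\|^2\le C\tau^2$. This gives the bounds on $\sup\|G\|$ and on the integral.

Next,
$$g_m^*G=M^{-1}\Big(\psi_m\|g_m\|^2+g_m^*\sum_{j\ne m}\psi_jg_j\Big).$$
Each fixed $L^q$ norm of this variable is at most $C\epsilon\tau$, and its derivative in $r$ has $L^2$ norm at most $C\tau$. Apply (B4) and Cauchy–Schwarz to $X=|g_m^*G|^q$, and average over $m$.

Finally, $\operatorname{Re}G^*G'$ has conditional mean $(1+s^2)\frac{N-1}M\mathbb E_M\operatorname{Re}(\bar\psi\,\partial_r\psi)$. Its conditional standard deviation is at most $C\sqrt NM^{-1}\|\psi\|_{2,M}\|\partial_r\psi\|_{2,M}$. By (A5), $\|\psi\,\partial_r\psi\|_2\le C\epsilon$. So $\operatorname{Re}G^*G'$ deviates from its mean by at most $C\epsilon\tau^2N^{-1/2}$ in $L^1$. In the same way, $\|G\|^2$ deviates by at most $C\epsilon^2\tau^2N^{-1/2}$. Apply (B4) to $\|G\|^2-\mathbb E\|G\|^2$, and note that $\mathbb E\|b\|^2=V(N-1)/M$. ∎

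## Appendix C: Proof of Proposition 1

### A. Direction

Let $r\in I$ and $\theta=\|h\|\le\min\{1,C_1\epsilon\}$, and put $\vartheta=\theta/\epsilon$. Define $R_M(r)=L_M(rx^\#)$ and
$$f=\ell(z_u)-\ell(z)-\operatorname{Re}(\bar\psi\,g^*h).$$
Then
$$L_M(ru(h))=R_M(r)+G\cdot h+\mathbb E_Mf,\qquad \mathbb Ef=L(\theta,r)-R(r).$$

Let $v=z_u-z=(\sqrt{1-\theta^2}-1)z+g^*h$. We have $|f-Q(v)|\le C\epsilon\theta^2B^5$. For fixed $q$, $\mathbb E[B^q\mid z]\le C(1+|z|)^q$, and hence $\mathbb E[B^q\min\{1,\theta/|z|\}^3]\le C\theta$. So (A4) yields
$$\|f\|_3\le C(\theta^2+\epsilon\theta^{4/3})\le C\epsilon^2\vartheta^{4/3},\qquad f_-\le C\epsilon B^5(\theta+|g^*h|).$$
For the set $S$ of Lemma 3, Hölder's inequality with exponents $4,4,2$ and (B2) give
$$\mathbb E_M[f_-1_S]\le C\epsilon\,\bar\tau^{1/2}\,\theta\tau\log(1/\tau)\le C\epsilon^2\vartheta\tau^{5/4}.$$
Therefore, uniformly in $r$ and $h$,
$$L_M(ru(h))-R_M(r)\ge G\cdot h+L(\theta,r)-R(r)-C\epsilon^2\big(\bar\tau\vartheta^{4/3}+\tau^{5/4}\vartheta\big).\tag{C1}$$

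At a minimizer the left side is nonpositive. Lemmas 2 and 5 then give $c\vartheta^2\le O_P(\tau)\vartheta+C\bar\tau\vartheta^{4/3}$. Hence $\vartheta=O_P(\tau+\bar\tau^{3/2})=O_P(\tau)$.

On this scale, Lemma 2 gives $L-R=H\theta^2/2+O_P(\epsilon^2\tau^3)$. Define
$$\Pi(r)=R_M(r)-\frac{\|G(r)\|^2}{2H(r)}.$$
Completing the square in (C1), we obtain
$$L_M(\hat x)\ge\Pi(\hat r)+\tfrac12H(\hat r)\|\hat h-b(\hat r)\|^2-O_P(\epsilon^2\tau^{9/4}).\tag{C2}$$

For a matching upper bound take $h=b(r)$, which is w.h.p. admissible for all $r\in I$. Lemma 5 and (A4) give $\|f\|_{4,M}=O_P(\epsilon^2\tau)$ uniformly in $r$. So $\mathbb E_M[f_+1_S]=O_P(\epsilon^2\tau\bar\tau^{3/2})$. Lemma 3 holds for all $h$ simultaneously, and thus
$$L_M(\hat x)\le L_M\big(ru(b(r))\big)\le\Pi(r)+O_P(\epsilon^2\tau^{9/4})\quad\text{uniformly in }r\in I.\tag{C3}$$
Taking $r=\hat r$ and comparing with (C2) gives $\hat h-b(\hat r)=O_P(\epsilon\tau^{9/8})$. This proves (9), and Lemma 5 then gives (10).

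### B. Norm

By (C2) and (C3), $\hat r$ minimizes $\Pi$ on $I$ up to $O_P(\epsilon^2\tau^{9/4})$. Put $U=R_M-R$. By (A5), $\mathbb EU'(r)^2\le C\epsilon^2/M$ and $\mathbb EU''(r)^2\le C/M$. Hence
$$\sup_I|U'|=O_P(\epsilon M^{-1/2}),\qquad \int_I(U'')^2\,\mathrm dr=O_P(\epsilon/M).$$
For any minimizer $r_\star$ of $R$, it follows that
$$R(\hat r)-R(r_\star)\le O_P(\epsilon M^{-1/2})|\hat r-r_\star|+O_P(\epsilon^2\tau^2).$$
This proves (11). Under (QG) it also gives $\hat r-r_\star=O_P(\epsilon\tau)$.

Consider $r$ with $|r-r_\star|=O_P(\epsilon\tau)$. Cauchy–Schwarz and the integral bounds on $G'$ and $U''$ show that $G(r)-G(r_\star)$ and $U'(r)-U'(r_\star)$ are $O_P(\epsilon\tau^{3/2})$. With Lemma 2, this gives $b(r)-b(r_\star)=O_P(\epsilon\tau^{3/2})$ and
$$\Pi(r)=\Pi(r_\star)+U'(r_\star)(r-r_\star)+\tfrac12R''(r_\star)(r-r_\star)^2+O_P(\epsilon^2\tau^{5/2}).$$
Here $R''(r_\star)\ge2\kappa$ and $U'(r_\star)=\mathbb E_M\chi(r_\star)$. The minimizer of this quadratic lies in $I$ w.h.p. Comparing it with $\hat r$ gives
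$$\hat r=r_\star-U'(r_\star)/R''(r_\star)+O_P(\epsilon\tau^{9/8}).$$
Together with (9), this proves (12).

Finally, $\|\hat x-x^\#\|$ is the length of the planar vector $(\hat r-1,\sqrt{\hat r}\,\|\hat u-x^\#\|)$. This vector differs from $(r_\star-1,\sqrt{r_\star V(r_\star)}\,\tau)$ by $O_P(\epsilon\tau(\tau^{1/8}+N^{-1/2}))$. The latter vector has length at least $c\epsilon\tau$, which proves (13). ∎

## Appendix D: Proof of Proposition 2

Here $\epsilon$ is small, and $\gamma>0$ is an absolute constant that may decrease from line to line. Let $\Sigma=\mathbb E[J\otimes J]$ and $\Sigma_M=\mathbb E_M[J\otimes J]$, as operators on $\mathcal T$.

We have $c\min\{1,|w|\}\le|w|/n_0\le CB$ and $|\nu|\le C\epsilon B^2$. Given $\tilde a$, the variable $\nu$ is centered Gaussian. The eigenvalues of $\Sigma$ along $x^\#$ and orthogonal to it are
$$\Sigma_\parallel=4\,\mathbb E[|w|^4/n_0^2],\qquad \Sigma_\perp=(4/d)\,\mathbb E[|w|^2/n_0^2].$$
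Both lie in $[c,C]$. Paley–Zygmund and (B1) show that, for every $h\in\mathcal T$, at least $cM$ samples have $|J\cdot h|\ge c\|h\|$. So there is $c_0>0$ such that
$$\|(J\cdot h)1_{\mathcal G}\|_{2,M}\ge c\|h\|\quad\text{for all }h\in\mathcal T\text{ and all }|\mathcal G|\ge(1-c_0)M.\tag{D1}$$

### A. Linearization

Let $x=x^\#+h$ with $h\in\mathcal T$ and $\|h\|\le C\epsilon$, and put $\Lambda=\epsilon^{-1/6}$. Call a sample *good* for $h$ if
$$|w|\ge1/\Lambda,\qquad B\le\Lambda,\qquad |\tilde a^*h|+|\xi^*h|\le\Lambda\epsilon.$$
A sample is bad with probability at most $C/\Lambda$. By Markov's inequality and (B2), the fraction of bad samples is $O_P(1/\Lambda)$ uniformly in $h$. By (B1), it is also below $c_0$.

On a good sample, $|a^*x-w|\le C\Lambda\epsilon$ and $|\sqrt{y_+}-|w||\le\Lambda^2\epsilon$. Hence
$$|p-|w||+|n-n_0|\le C\Lambda^2\epsilon,\qquad n,n_0\ge c/\Lambda.$$
By (A1), $Dn=n_0(J\cdot h+\nu)+O(\Lambda^4\epsilon^2)$. Since $|J\cdot h+\nu|\le C\Lambda^2\epsilon$, we get
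$$|D-J\cdot h-\nu|\le C\Lambda^5\epsilon^2=C\epsilon^{7/6}\quad\text{on good samples}.\tag{D2}$$
On bad samples we use (A3) and Hölder's inequality. This yields
$$\|D-J\cdot h-\nu\|_4\le C\epsilon^{1+\gamma}.\tag{D3}$$

Consequently, for $r\in I$ and $|\theta|\le C_1\epsilon$,
$$L(\theta,r)=\mathbb E\nu^2+\Sigma_\parallel(r-1)^2+\Sigma_\perp\theta^2+O(\epsilon^{2+\gamma}).$$
This locates the minimizer of $R$. Taking second differences with step $\epsilon^{1+\gamma/3}$, and using the third-derivative bound of Lemma 2, also gives the second derivatives. After decreasing $\gamma$, we have on $I$
$$|r_\star-1|\le C\epsilon^{1+\gamma},\qquad R''=2\Sigma_\parallel+O(\epsilon^\gamma),\qquad H=2\Sigma_\perp+O(\epsilon^\gamma).\tag{D4}$$
Thus $R$ is strongly convex on $I$. With claim 1 of Lemma 4, this proves (QG).

### B. Moderate oversampling

Let $b^{(m)}$ solve (15) with sample $m$ removed. By (D1), w.h.p. all the corresponding Gram operators, normalized by $M$, are at least $c$. For each $m$, this condition is independent of sample $m$. When it holds,
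$$\|b^{(m)}\|\le C\Big\|M^{-1}\sum_{j\ne m}\nu_jJ_j\Big\|.$$
The sum is conditionally Gaussian, so the right side has $L^q$ norm at most $C\epsilon\tau$. The same argument gives $b_1=O_P(\epsilon\tau)$.

The normal equations give
$$b_1=b^{(m)}-M^{-1}\Sigma_M^{-1}J_m\,(J_m\cdot b^{(m)}+\nu_m).$$
The variable $(\|\tilde a_m\|+\|\xi_m\|)\|J_m\|/M$ has bounded moments. Using the independence of $b^{(m)}$ and sample $m$, we conclude that for each fixed $q$,
$$\|\tilde a^*b_1\|_{q,M}+\|\xi^*b_1\|_{q,M}=O_P(\epsilon).$$

Let $\eta=J\cdot b_1+\nu$, so that $\mathbb E_M[\eta J]=0$. The last bound and (A3) show that $B\eta$, and $D$ evaluated at $x^\#+b_1$, have empirical $L^4$ norms $O_P(\epsilon)$. Using (D2) on good samples and Cauchy–Schwarz on bad ones,
$$L_M(\hat x)\le L_M(x^\#+b_1)\le\mathbb E_M\eta^2+O_P(\epsilon^{2+\gamma}).$$

Now put $k=\hat x-x^\#-b_1$, and let $\mathcal G$ be the good set for $\hat x-x^\#$. Lemma 4 gives $\|\hat x-x^\#\|\le C\epsilon$. By (D2), (D1) and $\mathbb E_M[\eta J]=0$,
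$$\begin{aligned}L_M(\hat x)+O_P(\epsilon^{2+\gamma})&\ge\mathbb E_M[(J\cdot k+\eta)^21_{\mathcal G}]\\&\ge c\|k\|^2+\mathbb E_M\eta^2-\mathbb E_M[(\eta^2+2\eta\,J\cdot k)1_{\mathcal G^c}].\end{aligned}$$
Since $|J\cdot k|\le CB|\tilde a^*k|$, Hölder's inequality and (B2) bound the last term by $O_P(\epsilon^2\Lambda^{-1/4})$. Comparing the two bounds on $L_M(\hat x)$ and using (D4), we obtain
$$\hat x=r_\star x^\#+b_1+O_P(\epsilon^{1+\gamma_1})$$
for an absolute $\gamma_1>0$, which we now fix. This proves (16) when $\tau\ge\epsilon^{\gamma_1/2}$.

### C. Large oversampling

Suppose $\tau<\epsilon^{\gamma_1/2}$. We compare (12) with $b_1$. Apply (D3) with $h=(r_\star-1)x^\#$ to get $\|D-\nu\|_4\le C\epsilon^{1+\gamma}$. On good samples, the ratios $p/|w|$, $n/n_0$ and $\operatorname{sgn}z/\operatorname{sgn}w$ are $1+O(\Lambda^3\epsilon)$. On all samples, $p$ and $p/n$ are at most $CB$. So (6) gives, at $r=r_\star$,
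$$\|\chi-4\nu|w|^2/n_0\|_2+\|\psi-4\nu w/n_0\|_2\le C\epsilon^{1+\gamma}.$$

The vector $g$ differs from the corresponding projection of $\tilde a$ by a vector of mean square at most $s^2N$. The variables $\chi$, $\psi g$ and $\nu J$ are centered. Taking second moments therefore gives
$$x^\#\mathbb E_M\chi+G=2\,\mathbb E_M[\nu J]+O_P(\epsilon^{1+\gamma}\tau).$$
Put $b_0=-\Sigma^{-1}\mathbb E_M[\nu J]$. By (12) and (D4),
$$\hat x=r_\star x^\#+b_0+O_P(\epsilon^{1+\gamma}\tau+\epsilon\tau^{9/8}).$$

It remains to bound $b_1-b_0=\Sigma_M^{-1}(\Sigma-\Sigma_M)b_0$. We have
$$(\Sigma-\Sigma_M)b_0=M^{-2}\sum_{i,j}(J_i\otimes J_i-\Sigma)\Sigma^{-1}\nu_jJ_j.$$
The summands are pairwise orthogonal in $L^2$. Their mean squares are at most $C\epsilon^2N^3$ for $i=j$, and at most $C\epsilon^2N^2$ otherwise. Hence $b_1-b_0=O_P(\epsilon\tau^2)$. Since $\tau^{1/8}\le\epsilon^{\gamma_1/16}$, this proves (16). ∎

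## Appendix E: Proof of Proposition 3

*LS.* Here $R(r)=\mathbb E(r^2|z|^2-y)^2$, with $\mathbb E|z|^4=(1+2/d)v_s^2$ and $\mathbb Ey|z|^2=v_s+2/d$. Thus
$$R(r)-R(r_{\rm LS})=\mathbb E|z|^4\,(r^2-r_{\rm LS}^2)^2,$$
which gives (QG). Also $\psi=4r^2z(r^2|z|^2-y)$ and $H=8r^2/d$, so
$$V=\frac{d^2v_s}4\,\mathbb E\big[|z|^2(r^2|z|^2-y)^2\big].$$

Put $X=|z|^2/v_s$. Given $z$, the variable $w$ is Gaussian with mean $z/v_s$ and variance $s^2/v_s$. At $r=r_{\rm LS}$, the conditional mean and variance of $r^2|z|^2-y$ are therefore
$$\frac{s^2}{v_s}\Big(\frac{dX}{d+2}-1\Big)\qquad\text{and}\qquad\frac{4s^2X+2s^4}{dv_s^2}+\sigma^2.$$
The moments $\mathbb EX=1$, $\mathbb EX^2=(d+2)/d$ and $\mathbb EX^3=(d+2)(d+4)/d^2$ now give (17).

*TLS.* Here $p=|w|$ and $\ell=(|z|-|w|/r)^2$. Thus
$$R(r)=v_s-k_1^2+(1/r-k_1)^2,$$
which gives (QG). At $r=1/k_1$ we have $\mathbb E|\psi|^2=4(v_s-k_1^2)$ and $H=2k_0k_1/d$. This proves (18).

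*Comparison.* We have $1=\mathbb E\operatorname{Re}\bar wz<k_1<\sqrt{v_s}$ and $r_{\rm LS}^2<1/v_s$. Hence $r_{\rm LS}<r_{\rm TLS}<1$.

As $s\to0$, we have $k_0\to1$. In the real case $k_1=1+2s^3/(3\pi)+O(s^5)$. In the complex case, ${}_2F_1(-\frac12,-\frac12;1;\cdot)$ has value $4/\pi$ and left derivative $1/\pi$ at $1$, so $k_1=1+s^2/4+o(s^2)$.

As $s\to\infty$, both $k_1/s$ and $sk_0$ tend to $2/\pi$ in the real case and to $\pi/4$ in the complex case. Substituting into (17) and (18) gives the table. ∎
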